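# The Two-Attribute Joint Replenishment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** In the submodular joint replenishment problem, orders for several item types are scheduled over $T$ periods so as to meet known demands at minimum setup and holding cost. Cheung, Elmachtoub, Levi and Shmoys obtained constant-factor guarantees for three classes of setup costs, called tree, laminar and cardinality costs. We determine which sums of these classes still admit such a guarantee.

Our main result concerns items that have a color and a size. An order costs the number of colors plus the number of sizes that it contains, and each of these two terms is both a tree cost and a laminar cost. We show that this problem is NP-hard to approximate within any constant, and that its standard linear programming relaxation has integrality gap $\Omega(\log^* T)$. Both bounds hold with one linear holding rate common to all items.

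Two algorithms complement these bounds. For any fixed number of attributes such as color and size, we achieve a ratio of $2^{2^{O(\log^* T)}}$. For a cardinality cost added to one tree or laminar cost, we achieve a constant ratio. Hence, unless P = NP, a sum of the three classes admits a constant-factor approximation exactly when at most one summand is of tree or laminar type.

**Keywords** Inventory Management · Joint Replenishment Problem · Hardness of Approximation · Integrality Gap

## 1 Introduction

Deterministic inventory models weigh the cost of placing orders against the cost of carrying stock. In a *joint replenishment problem (JRP)*, item types that are ordered together share part of the setup cost. Cheung et al. (2016) modeled this sharing by a monotone submodular function and identified three tractable cases. They solved the *laminar* case exactly, and they approximated the *tree* and *cardinality* cases within factors of three and five. They asked whether a constant factor is possible in general.

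Each of these cases describes a single source of shared cost. A product that passes through two production stages incurs setups at both, so the costs add. We ask whether the constant guarantees survive this addition.

The simplest example is a plant that pays one unit for each color and one unit for each size that it produces in a period. We call this the *unit two-attribute JRP*. If only colors were charged, or only sizes, the problem would split into single-item problems of the kind solved by Wagner and Whitin (1958). We prove that charging both makes it NP-hard to approximate within every constant, even when holding any unit for one period costs one. This answers the question of Cheung et al. negatively, unless P = NP, already for a sum of two functions that their dynamic program handles exactly.

The proof shows that demand intervals can imitate arbitrary sets of permitted ordering times. The imitation uses a horizon that is a tower of exponentials, and it also gives an integrality gap of $\Omega(\log^* T)$. Here $\log^* T$ counts the applications of $\log_2$ needed to bring $T$ down to at most one.

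A tower of unbounded height is necessary for this gap. For any fixed number of attributes, we round the linear program within a factor of $2^{2^{O(\log^* T)}}$. The gap of the two-attribute JRP is thus unbounded, yet it grows more slowly than every fixed iterate of the logarithm.

Finally, we show that a cardinality cost can be added to one tree or laminar cost while keeping a constant ratio. This completes the following table, in which "none" means that no constant ratio is achievable in polynomial time unless P = NP.

| + | tree | laminar | cardinality |
|---|---|---|---|
| **tree** | none | none | 192 |
| **laminar** | none | none | 192 |
| **cardinality** | 192 | 192 | 5 (Cheung et al.) |

### 1.1 Literature Review

The classical JRP has one joint fee and one fee for each item type. It is NP-hard (Arkin et al. (1989)) and can be approximated within 1.791 (Bienkowski et al. (2014)). Its deadline version is APX-hard and has integrality gap at least 1.245 (see Bienkowski et al. (2015)). The published lower bounds that we know for the submodular JRP are inherited from this case.

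For general submodular costs, Nagarajan and Shi (2016) obtained a ratio of $O(\log T/\log\log T)$ under polynomial holding costs. They noted that a constant ratio was open even for linear holding costs. Bosman and Olver (2020) obtained $O(\log\log\min(N,T))$ for $N$ item types, which to our knowledge was also the best guarantee for two attributes. Levi et al. (2026) gave an $(8k+1)$-approximation for a class of costs determined by weighted totals over $k$ disjoint categories of items, and they list the general question as open.

For the related submodular facility location problem, Elmachtoub et al. (2026) proved a tight doubly logarithmic lower bound in the value-oracle model. Their instances use matroid rank functions and distances derived from random bipartite graphs. Our instances must live on a time line, and each item uses only two resources.

Several of our tools come from other areas. The random sequence in Lemma 3 is a variant of a construction of Jakobsen (2015), which Jakobsen et al. (2016) used to conceal the order of moves in games. Our reduction starts from Label Cover and ends with the usual list-decoding step. Section 4 passes from positions to depths in a binary tree, as in the stepping-up argument of Erdős et al. (1965) and the coin tossing of Cole and Vishkin (1986). It uses ranks in the manner of Hopcroft and Ullman (1973) and Harel and Tarjan (1984). Section 5 draws on the top-down rounding of Cheung et al. (2016). Disjoint demand intervals and recursive halving of fractional mass also appear in Levi et al. (2026).

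Section 2 gives the model and its relaxation. Section 3 proves the lower bounds. Sections 4 and 5 present the two algorithms, and Section 6 concludes.

## 2 Sums of Setup Costs

### 2.1 Model

Write $[n]=\{1,\dots,n\}$. There is a set $\mathcal N$ of $N$ item types and a horizon $[T]$. Each demand point $(i,t)\in\mathcal D$ has a rational quantity $d_{it}>0$ and must be served by an order of $i$ in some period $s\le t$. This incurs a holding cost $H^i_{st}\ge0$, which is nonincreasing in $s$. We call the holding costs *linear* if $H^i_{st}=d_{it}(t-s)$.

Ordering a set $S\subseteq\mathcal N$ in a period costs $K(S)$, where $K$ is monotone and submodular and $K(\emptyset)=0$. The objective is the sum of all setup and holding costs. We consider sums of explicitly given functions of the following kinds.

- A *tree cost* is given by a rooted tree with nonnegative node costs, whose leaves are the items. A set pays once for each node on the paths from its items to the root.
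- A *laminar cost* is given by a laminar family $\mathcal F$ of item sets, called machines, that covers $\mathcal N$. Machine $F$ costs $\kappa_F\ge0$, and a set pays for its cheapest cover by machines.
- A *cardinality cost* has the form $g(|S|)$, where $g$ is concave and nondecreasing and $g(0)=0$.

A *partition cost* divides the items into weighted groups and charges a set for every group that it meets. It is a laminar cost whose machines are the groups. It is also a tree cost in which the root and the leaves are free.

In the *$d$-attribute JRP*, $K$ is a sum of $d$ partition costs. For $d=2$, we call the groups of the two partitions *colors* and *sizes*. The instance is *unit* if every group has weight one.

### 2.2 Linear Programming Relaxation

We use the relaxation

$$
\begin{aligned}
\text{minimize}\quad&\sum_{s,S}K(S)y^S_s+\sum_{(i,t)\in\mathcal D}\sum_{s\le t}H^i_{st}x^i_{st}&&\text{(P)}\\
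\text{subject to}\quad&\sum_{s\le t}x^i_{st}=1,&&(i,t)\in\mathcal D,\\
&x^i_{st}\le\sum_{S\ni i}y^S_s,&&(i,t)\in\mathcal D,\ s\le t,\\
&x,y\ge0 .
\end{aligned}
$$

An optimal solution $(x,y)$ with polynomially many nonzero entries can be found in polynomial time (Cheung et al. (2016), Section 2.2).

The *window* of $(i,t)$ is $[s^*,t]$, where $s^*$ is the latest period with $\sum_{s=s^*}^t x^i_{st}\ge1/2$. The next lemma is the standard filtering argument.

**Lemma 1** *A schedule that orders $i$ in the window of $(i,t)$, for every $(i,t)\in\mathcal D$, has at most twice the holding cost of $(x,y)$.*

*Proof* By the choice of $s^*$, we have $\sum_{s\le s^*}x^i_{st}>1/2$. Monotonicity gives $H^i_{s^*t}\le2\sum_sH^i_{st}x^i_{st}$, and later periods cost no more than $s^*$. □

For a nonnegative sequence $w=(w_s)$, let $|w|=\sum_s w_s$, and call its sum over an interval the *mass* of that interval. We say that $s$ is a *$\delta$-mark* of $w$ if $(\sum_{u<s}w_u,\sum_{u\le s}w_u]$ contains a multiple of $\delta$. There are at most $|w|/\delta$ marks, and every interval of mass at least $\delta$ contains one.

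## 3 Two-Attribute Joint Replenishment Problem

In this section, holding costs are linear and an item is a pair $(u,v)$ of a color and a size. We describe a schedule by the sets $P_u$ and $P_v$ of periods in which each color and size is paid for. Item $(u,v)$ is then ordered in the periods of $P_u\cap P_v$. This description does not change the optimal cost. We first show that weights can be removed.

**Lemma 2** *An instance with positive integer weights can be converted to a unit instance with the same horizon, the same optimal cost, and no larger value of (P). The conversion is polynomial in the size of the instance and its total weight.*

*Proof* Replace each color or size of weight $w$ by $w$ copies of weight one. Replace item $(u,v)$ by all $w_uw_v$ pairs of copies, and divide each of its demands equally among them. Copying an integral or fractional solution preserves its cost.

Conversely, take a schedule for the unit instance. Let each original color and size follow one of its copies, chosen uniformly and independently. The resulting schedule is always feasible, and its expected cost equals that of the given schedule. □

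### 3.1 Embedding a Slot Problem

We use an intermediate problem in which time has no order. An instance of the *slot problem* consists of

- a set $[M]$ of slots and an integer penalty $\Lambda\ge1$;
- disjoint finite sets $U$ and $V$, and a list of pairs in $U\times V$ in which every element occurs;
- a nonempty set $D_v\subseteq[M]$ for each $v\in V$.

Put $D_u=[M]$ for $u\in U$. A solution chooses $f(w)\subseteq D_w$ for every $w\in U\cup V$. A pair $(u,v)$ *fails* if $f(u)\cap f(v)=\emptyset$. With $(u,v)$ drawn uniformly from the list, the cost is

$$
c(f)=\mathbb E\big[\,|f(u)|+|f(v)|+\Lambda\cdot\mathbf 1\{(u,v)\text{ fails}\}\,\big].
$$

The JRP has no way to forbid $v$ from using a slot outside $D_v$. We will instead place the slots at random times and tell $v$ only the times of its own slots. The next lemma will prevent $v$ from finding the others. It adapts the construction of Jakobsen (2015), and we give a proof because we also need property (b). We write $X^{-j}$ for the sequence $X$ with its $j$th entry deleted.

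**Lemma 3** *Let $B\ge2$ be an integer, $T_1=1$ and $T_n=B^{4T_{n-1}}$. For every $n\ge1$ there is a random integer sequence $1\le X_1<\dots<X_n\le T_n$, with rational probabilities, such that*

*(a) for $j<n$, the total variation distance between $X^{-j}$ and $X^{-(j+1)}$ is at most $2n/B$;*

*(b) if $n\ge2$, then $X_n-X_2\le(2/B)(X_n-X_1)$ always holds.*

*Proof* For $n=1$, take $X_1=1$. For $n\ge2$, reflect the sequence of length $n-1$ within $[T_{n-1}]$. This gives $Y_1>\dots>Y_{n-1}$, which satisfies (a) with bound $2(n-1)/B$.

Given $Y$, draw independent uniform integers

$$
G_0\in[B^{2T_{n-1}+1}],\qquad G_j\in(B^{2Y_j-1},B^{2Y_j}]\quad(1\le j<n),
$$

and set $X_j=G_0+\dots+G_{j-1}$. For $j\ge1$ we have $G_{j+1}<G_j/B$. This implies (b), and also $X_n\le2B^{2T_{n-1}+1}\le T_n$.

For $1\le j<n$, let $Z_j$ be $(G_0,\dots,G_{n-1})$ with $G_j$ omitted. Encode an increasing sequence by its first entry and its successive differences. The encoding of $X^{-j}$ is then $Z_j$ with $G_{j-1}$ replaced by $G_{j-1}+G_j$.

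Given all the other variables, $G_{j-1}$ is uniform on an interval of at least $BG_j$ integers. The encoding of $X^{-j}$ is therefore within distance $1/B$ of $Z_j$. The encoding of $X^{-n}$ equals $Z_{n-1}$, which proves (a) for $j=n-1$.

Finally, $Z_j$ is generated from $Y^{-j}$ by a random procedure that does not depend on $j$. For $j\le n-2$, the distance between $Z_j$ and $Z_{j+1}$ is thus at most $2(n-1)/B$. The triangle inequality gives (a). □

We now embed a slot instance in time. Take $X$ from Lemma 3 with

$$
n=2M+1,\qquad B=4nM\Lambda^2,
$$

and draw a listed pair $(u,v)$ uniformly and independently of $X$. Slot $a$ is placed at time $X_{2a}$. The *view* of $w\in U\cup V$ is

$$
\bar w=\big(w,\ (X_{2a})_{a\in D_w}\big).
$$

The colors are the possible values of $\bar u$, and the sizes are the possible values of $\bar v$. The weight of each is its probability. For every outcome $(u,v,X)$, of probability $p$, we add a demand of $p\Lambda/(X_n-X_1)$ for item $(\bar u,\bar v)$ in period $X_n$.

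This defines a deterministic JRP instance with horizon $T_n$. The cost of a feasible schedule is

$$
\mathbb E\left[\,|P_{\bar u}|+|P_{\bar v}|+\Lambda\frac{X_n-s}{X_n-X_1}\right],\tag{1}
$$

where $s$ is the last period of $P_{\bar u}\cap P_{\bar v}$ that is at most $X_n$.

**Lemma 4** *(a) A slot solution $f$ in which no pair fails gives a schedule of cost at most $c(f)+1$.*

*(b) Every feasible schedule costs at least $\min_f c(f)-1$.*

*Proof* For (a), let $P_{\bar w}=\{X_{2a}:a\in f(w)\}$, which is determined by $\bar w$. Then $s\ge X_2$. By Lemma 3(b), the last term of (1) is at most $2\Lambda/B\le1$.

For (b), fix a feasible schedule. Call a view $\bar w$ *light* if $|P_{\bar w}|\le\Lambda$. The *zone* of slot $a$ is $(X_{2a-1},X_{2a+1}]$, so the zones partition $(X_1,X_n]$. Say that $v$ *strays* if $\bar v$ is light and $P_{\bar v}$ meets the zone of a slot outside $D_v$. We first show that this has probability at most $1/\Lambda$.

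Fix $v$ and $a\notin D_v$. Let $\nu_j=|P_{\bar v}\cap[X_j]|$ if $\bar v$ is light, and let $\nu_j=0$ otherwise. Take $j\in\{2a-1,2a\}$. The sequences $X^{-(j+1)}$ and $X^{-j}$ differ only in position $j$, where they have $X_j$ and $X_{j+1}$, respectively. Their common entries determine $\bar v$.

Hence $\nu_j$ and $\nu_{j+1}$ are obtained by applying the same function, with values in $[0,\Lambda]$, to these two sequences. Using Lemma 3(a) for both values of $j$, we get

$$
\mathbb E[\nu_{2a+1}-\nu_{2a-1}]\le4n\Lambda/B .
$$

For a light view, this difference counts the periods of $P_{\bar v}$ in the zone of $a$. Summing over $a$ bounds the probability of straying by $4nM\Lambda/B=1/\Lambda$.

For each value of $X$, define a slot solution $f_X$ as follows. If $\bar w$ is light, then $f_X(w)$ consists of the slots in $D_w$ whose zones meet $P_{\bar w}$. Otherwise $f_X(w)=\emptyset$. In both cases $|f_X(w)|\le|P_{\bar w}|$. Suppose that $(u,v)$ fails under $f_X$. There are three cases.

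1. One of the two views, say $\bar w$, is not light. Then $|P_{\bar w}|\ge|f_X(w)|+\Lambda$.
2. We have $s\le X_1$. Then the last term of (1) is at least $\Lambda$.
3. Both views are light, and $s$ lies in the zone of a slot $a$. Then $a\in f_X(u)$, so failure forces $a\notin D_v$, and $v$ strays.

In the first two cases, (1) pays for the penalty. The third case contributes at most $\Lambda\cdot(1/\Lambda)=1$ in expectation. Thus $\mathbb E\,c(f_X)$ is at most the cost of the schedule plus one. □

### 3.2 Integrality Gap

Applying the embedding to a familiar set cover example gives our first lower bound.

**Theorem 1** *The integrality gap of (P) for the unit two-attribute JRP with linear holding costs is $\Omega(\log^*T)$.*

*Proof* Let $M$ be even, $U=\{u\}$ and $\Lambda=M2^M$. Let the sets $D_v$ be all the subsets of $[M]$ of size $M/2$, and list each pair $(u,v)$ once. A solution with a failing pair costs at least $M$. If no pair fails, then $f(u)$ meets every $D_v$, so $|f(u)|\ge M/2+1$. By Lemma 4(b), every schedule costs at least $M/2$.

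For a slot $a$ and a period $s$, let $S_{a,s}$ consist of the items $(\bar u,\bar v)$ with $a\in D_v$ and $X_{2a}=s$. Order each $S_{a,s}$ to the extent $2/M$ in period $s$. Serve each demand of $(\bar u,\bar v)$ equally from the $M/2$ periods $X_{2a}$ with $a\in D_v$.

Each color occurs in at most $M$ of these orders, and each size in at most $M/2$. The colors have total weight one, as do the sizes, so the fractional setup cost is at most three. The holding cost is at most one by Lemma 3(b). The gap is therefore at least $M/8$.

Scale the weights and demands by a common denominator of the weights, and apply Lemma 2. It remains to bound the horizon. We have $B=2^{O(M)}$, $T_2=B^4$, and $T_j\le2^{2^{T_{j-1}}}$ for $j\ge3$. Hence $\log^*T_{2M+1}=O(M)$. Appending periods without demand gives the bound for all large $T$. □

### 3.3 Hardness of Approximation

A *Label Cover* instance is a bipartite multigraph with an alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The *value* is the largest fraction of edges that one labeling satisfies. We use the following result of Arora et al. (1998) and Raz (1998): for every $\gamma>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish value $1$ from value at most $\gamma$.

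Fix an integer $k\ge2$, and define

$$
q=k^2,\quad \Lambda=2^{q+4}q^2,\quad \tau=\frac{1}{2^{q+1}q},\quad \mu=\frac{q^2}{\tau},\quad \tau'=\frac1{16k\mu},\quad r=\frac{8\mu}{\tau'},\quad \gamma=\frac1{8qr^2}.
$$

Take a Label Cover instance over the alphabet $\Sigma$ that corresponds to $\gamma$. We build a slot instance with $M=2k|\Sigma|^k$. Its slots are the *row slots* $(\mathrm{row},i,\alpha)$ and the *column slots* $(\mathrm{col},j,\beta)$, where $i,j\in[k]$ and $\alpha,\beta\in\Sigma^k$.

The set $U$ consists of all $k\times k$ matrices $u=(e_{ij})$ of edges. Let $L_i$ be the sequence of left ends in row $i$, and let $R_j$ be the sequence of right ends in column $j$. A row slot should be read as a labeling of $L_i$, and a column slot as a labeling of $R_j$. The *record* of position $(i,j)$ is

$$
\omega_{ij}=(i,j,L_i,R_j,e_{ij}).
$$

The set $V$ consists of the pairs $(\omega,\Gamma)$, where $\omega=(i,j,L,R,e)$ is a possible record and $\Gamma\subseteq\Sigma$. We set

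$$
D_{(\omega,\Gamma)}=\{(\mathrm{row},i,\alpha):\pi_e(\alpha_j)\in\Gamma\}\ \cup\ \{(\mathrm{col},j,\beta):\beta_i\notin\Gamma\}.
$$

The list contains $(u,(\omega_{ij},\Gamma))$ for every $u$, $i$, $j$ and $\Gamma$.

The slots $(\mathrm{row},i,\alpha)$ and $(\mathrm{col},j,\beta)$ form a *consistent pair* for $\omega$ if $\pi_e(\alpha_j)=\beta_i$. For every $\Gamma$, exactly one member of a consistent pair lies in $D_{(\omega,\Gamma)}$. In particular, this set is nonempty.

**Lemma 5** *If the Label Cover value is $1$, there is a slot solution of cost $2k+1$ in which no pair fails.*

*Proof* Fix a labeling that satisfies every edge. Let $f(u)$ consist of the $2k$ slots that give its labels on the sequences $L_i$ and $R_j$. A record $\omega_{ij}$ determines the two of these slots that belong to row $i$ and column $j$, and they are consistent. Let $f(\omega_{ij},\Gamma)$ consist of the one that lies in $D_{(\omega_{ij},\Gamma)}$. □

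When the value is small, a typical matrix needs a separate slot for each of its $k^2$ positions.

**Lemma 6** *If the Label Cover value is at most $\gamma$, every slot solution costs at least $k^2/2$.*

*Proof* Suppose that $c(f)<q/2$. Throughout, $u$ and $\Gamma$ are uniform and independent. For a record $\omega$, let

$$
\Phi(\omega)=\{\sigma:\Pr\nolimits_\Gamma[\sigma\in f(\omega,\Gamma)]\ge\tau\},
$$

and write $\Phi_{ij}=\Phi(\omega_{ij})$. This set contains only slots of row $i$ and column $j$. Since $|\Phi(\omega)|\le\mathbb E_\Gamma|f(\omega,\Gamma)|/\tau$, we have

$$
\sum_{i,j}\mathbb E|\Phi_{ij}|\le q\,c(f)/\tau\le\mu.\tag{2}
$$

Let $\Psi_{ij}$ consist of the row slots $\sigma$ with $\Pr[\sigma\in\Phi_{ij}\mid L_i]\ge\tau'$ and the column slots $\sigma$ with $\Pr[\sigma\in\Phi_{ij}\mid R_j]\ge\tau'$. Its row part depends only on $L_i$, and its column part depends only on $R_j$. Moreover, $\mathbb E|\Psi_{ij}|\le\mathbb E|\Phi_{ij}|/\tau'$.

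We show that each of the following four events, which depend on $u$, has probability at most $1/8$.

*Event 1: $|f(u)|<q$, and some $f(u)\cap\Phi_{ij}$ contains no consistent pair for $\omega_{ij}$.*

Fix such a matrix and position. Keeping one slot of $f(u)\cap\Phi_{ij}$ out of $D_{(\omega_{ij},\Gamma)}$ prescribes whether one symbol belongs to $\Gamma$. These prescriptions do not conflict, since a conflict would be a consistent pair. They therefore all hold with probability at least $2^{-q}$.

The set $f(\omega_{ij},\Gamma)$ meets $f(u)\setminus\Phi_{ij}$ with probability at most $q\tau=2^{-q-1}$. So the listed pair fails with probability at least $2^{-q-1}$. The position is chosen with probability $1/q$, and hence

$$
c(f)\ge\frac{\Lambda 2^{-q-1}}{q}\Pr[\text{Event 1}]=8q\Pr[\text{Event 1}].
$$

The bound follows because $c(f)<q/2$.

*Event 2: some slot of $\Phi_{ij}\setminus\Psi_{ij}$ also lies in $\Phi_{i'j'}$, where $(i',j')\ne(i,j)$.*

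For a row slot, this requires $i'=i$. Given $L_i$, the columns of $u$ are independent, so $\omega_{ij}$ and $\omega_{ij'}$ are independent. Each row slot outside $\Psi_{ij}$ belongs to $\Phi_{ij}$ with conditional probability less than $\tau'$. The expected number of offending row slots for these two positions is thus at most $\tau'\,\mathbb E|\Phi_{ij'}|$.

Column slots are treated symmetrically. Each position shares a row or column with fewer than $2k$ others. By (2), the event has probability at most $2k\tau'\mu=1/8$.

*Event 3: some $\Psi_{ij}$ has more than $r$ elements.*

By Markov's inequality and (2), this has probability at most $\mu/(\tau'r)=1/8$.

*Event 4: some $\Psi_{ij}$ has at most $r$ elements and contains a consistent pair for $\omega_{ij}$.*

Fix $(i,j)$ and all entries of $u$ except $e_{ij}$. The row part of $\Psi_{ij}$ is now a list attached to the left end of $e_{ij}$, and the column part is a list attached to its right end.

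Let each vertex independently choose a uniform slot from its list. A left vertex takes the label $\alpha_j$ and a right vertex takes the label $\beta_i$, with an arbitrary label if the list is empty. Every edge for which the event holds at $(i,j)$ is satisfied with probability at least $r^{-2}$. Such edges therefore form a fraction at most $\gamma r^2$ of all edges. Summing over the positions gives $q\gamma r^2=1/8$.

With probability at least $1/2$, none of the four events occurs. We claim that $|f(u)|\ge q$ in this case. Otherwise, since Event 1 does not occur, each $f(u)\cap\Phi_{ij}$ contains a consistent pair. Since Events 3 and 4 do not occur, one member $\sigma_{ij}$ of this pair lies outside $\Psi_{ij}$. Since Event 2 does not occur, the $q$ slots $\sigma_{ij}\in f(u)$ are distinct. This proves the claim.

It follows that $c(f)\ge\mathbb E|f(u)|\ge q/2$, a contradiction. □

Combining Lemmas 4, 5 and 6 gives our main result.

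**Theorem 2** *For every constant $\rho\ge1$, it is NP-hard to approximate the unit two-attribute JRP with linear holding costs within a factor of $\rho$. This holds even for a fixed horizon that depends only on $\rho$.*

*Proof* Choose $k$ with $k^2/2-1>\rho(2k+2)$, and embed the slot instance as in Section 3.1. The optimal cost is at most $2k+2$ if the Label Cover value is $1$. It is at least $k^2/2-1$ if the value is at most $\gamma$.

The numbers $M$ and $\Lambda$, the horizon, and the distribution of $X$ depend only on $k$. If the graph has $E$ edges, the list has $E^{q}q2^{|\Sigma|}$ entries. Thus the instance has polynomial size, and its weights have a common denominator of polynomial magnitude. Multiply the weights and demands by this denominator and apply Lemma 2. □

## 4 Multi-Attribute Joint Replenishment Problem

We now show that Theorem 1 cannot be improved to any fixed iterate of the logarithm. Fix the number $d$ of attributes, and allow arbitrary weights and monotone holding costs. Each group will choose its periods from its own fractional orders alone. We need a way of doing so that makes the $d$ groups of an item agree on a period in each window.

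### 4.1 Synchronization Rules

Sets $A_1,\dots,A_d\subseteq[T]$ are *$m$-interleaved* on an interval $I$ if $I$ can be cut into $m$ intervals, each of which meets every $A_j$. A *$(C,m)$-rule* on $[T]$ is a map $F:2^{[T]}\to2^{[T]}$ with two properties:

- $|F(A)|\le C|A|$ for every $A$;
- if $A_1,\dots,A_d$ are $m$-interleaved on $I$, then $F(A_1),\dots,F(A_d)$ have a common element in $I$.

We construct rules recursively, using the following lemma about trees. A node counts as its own ancestor. A *chain* is a set of nodes that is totally ordered by ancestry, and a *vertical path* joins a node to one of its ancestors. Define $r_0=0$ and $r_{p+1}=r_p+2^{r_p}$.

**Lemma 7** *Consider a rooted tree with $n$ nodes, and let $r_b>\log_2n$. In polynomial time one can find chains of total size at most $(b+1)n$ with the following property. For every $m\ge1$, whenever a vertical path is cut into $bm^2$ nonempty segments, some chain meets at least $m$ of them.*

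*Proof* The *rank* of a node whose subtree has $n'$ nodes is $\lfloor\log_2 n'\rfloor$. A node has at most one child of its own rank. The maximal connected sets of equal rank are therefore vertical paths. We take these as chains, for a total size of $n$, and call the highest node of each a *head*.

For $0\le p<b$, let *band $p$* be the range of ranks $[r_p,r_{p+1})$. Consider each node $w$ that has rank at least $r_p$ but no child of rank at least $r_p$. Add the chain of all heads in band $p$ that are ancestors of $w$. These heads have distinct ranks, so the chain has at most $2^{r_p}$ nodes. The nodes $w$ have disjoint subtrees, so there are at most $n/2^{r_p}$ of them. Each band thus adds at most $n$ to the total size.

Suppose that at least $bm$ segments contain a head. Then $m$ of them contain heads of a single band. These heads all belong to the chain of a node $w$ in the subtree of the lowest one.

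Otherwise, more than $bm^2-bm$ segments contain no head, and they form at most $bm$ runs of consecutive segments. Some run has at least $m$ segments. All of its nodes have the same rank, so it lies in one of the first chains. □

**Lemma 8** *Let $T\ge3$, $D=\lceil\log_2(T+1)\rceil$ and $r_b\ge D$. Let $\varphi(x)=bx^2$, and let $\varphi^{(d)}$ be its $d$-fold iterate. A $(C,m)$-rule on $[D]$ gives a $(C',m')$-rule on $[T]$ with*

$$
C'=2+6(b+1)C,\qquad m'=4\varphi^{(d)}(m+1)+2 .
$$

*Proof* Arrange $[2^D-1]$ as a complete binary search tree, with depths $1,\dots,D$. Every interval has a unique shallowest node. This node is an ancestor of the whole interval, and it is the lowest common ancestor of the two endpoints.

Given $A$, let $\hat A$ be its closure under lowest common ancestors. Then $|\hat A|\le2|A|$, and $\hat A$, if nonempty, is a rooted tree under ancestry. Apply Lemma 7 to this tree.

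For each resulting chain $Q$, apply the rule on $[D]$ to the set of depths that the nodes of $Q$ have in the search tree. At each depth returned, *select* the search-tree ancestor of the lowest node of $Q$, if it has one at that depth. Let $F(A)$ consist of the following elements, as far as they exist and lie in $[T]$:

- the nodes of $\hat A$;
- each selected node $x$, its largest ancestor smaller than $x$, and its smallest ancestor larger than $x$.

Then $|F(A)|\le C'|A|$.

Suppose that $I$ is cut into $I_1,\dots,I_{m'}$, each meeting every $A_j$. Let $t_k$ be the shallowest node of $I_k$. Of two consecutive nodes $t_k$ and $t_{k+1}$, one is an ancestor of the other.

If some $t_k$ is an ancestor of both $t_{k-1}$ and $t_{k+1}$, then it is the lowest common ancestor of any element of $I_{k-1}$ and any element of $I_{k+1}$. It lies in every $\hat A_j$, and we are done.

Otherwise, the depths of the nodes $t_k$ first increase and then decrease. Put $n=\varphi^{(d)}(m+1)$. There is a monotone run of $2n+1$ consecutive nodes. After reflecting and renumbering, we may assume that it is $t_1<\dots<t_{2n+1}$, with each node an ancestor of the next.

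For $k=2,4,\dots,2n$, take elements of $A_j$ in $I_{k-1}$ and $I_{k+1}$. Their lowest common ancestor is a descendant of $t_{k-1}$ and an ancestor of $t_k$. Consequently, the vertical path $\Pi$ from $t_1$ to $t_{2n}$ can be cut into $n$ segments, each meeting every $\hat A_j$.

The nodes of $\hat A_1$ on $\Pi$ form a vertical path in the tree $\hat A_1$. By Lemma 7, one of its chains $Q_1$ meets at least $\varphi^{(d-1)}(m+1)$ segments. Merge adjacent segments so that exactly this many remain, each meeting $Q_1$. Repeat for $\hat A_2,\dots,\hat A_d$. We end with $m+1$ segments, each meeting all of the chains $Q_1,\dots,Q_d$.

The depth sets of these chains are $m$-interleaved on the depths of the upper $m$ segments. The rule on $[D]$ therefore returns a common depth in that range. Let $x$ be the node of $\Pi$ at this depth. Every $Q_j$ has a node in the lowest segment, so every $Q_j$ selects $x$.

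If $x=t_1$, then $x\in I$. Otherwise, $x$ lies in the right subtree of $t_1$. Let $x^-$ be its largest ancestor smaller than $x$. Then $x^-\ge t_1$. The subtree of $x$ contains $t_{2n}$ and lies to the right of $x^-$, so $x^-<t_{2n}$. Thus $x^-$ lies in $I$ and in every $F(A_j)$. □

**Lemma 9** *For fixed $d$, there is a polynomial-time computable $(C,m)$-rule on $[T]$ with $Cm=2^{2^{O(\log^*T)}}$.*

*Proof* For $T\le2$, sending every nonempty set to $[T]$ gives a $(2,1)$-rule. For larger $T$, the recursion of Lemma 8 reaches this case after $\ell=O(\log^*T)$ steps. A single value $b=O(\log^*T)$ serves in all of them.

Since $\varphi^{(d)}(x)\le(bx)^{2^d}$, each step satisfies $6bm'\le(6bm)^{2^d+1}$. Hence

$$
m\le(6b)^{(2^d+1)^\ell},\qquad C\le2(6b+8)^\ell .
$$

The total size of the arguments grows by a factor of at most $2(b+1)$ per level of recursion. Since $(2b+2)^\ell=O(T)$, the running time is polynomial. □

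### 4.2 The Rounding Algorithm

**Algorithm 1**

1. Solve (P). Take the rule $F$ of Lemma 9 and put $\eta=1/(4m)$.
2. For each group $G$, let $y^{(G)}_s=\sum_{S:S\cap G\ne\emptyset}y^S_s$, and let $A_G$ be the set of $\eta$-marks of $y^{(G)}$.
3. Pay for $G$ in the periods $A_G\cup F(A_G)$. Order each item whenever all of its groups are paid for.

**Theorem 3** *For every fixed $d$, Algorithm 1 finds in polynomial time a schedule for the $d$-attribute JRP whose cost is at most $2^{2^{O(\log^*T)}}$ times the value of (P).*

*Proof* Group $G$ is paid for at most $4m(C+1)|y^{(G)}|$ times. The setup cost is thus at most $4m(C+1)$ times that of $(x,y)$. By Lemma 1, it remains to find an order of $i$ in the window of each demand $(i,t)$.

Every group $G$ containing $i$ satisfies $y^{(G)}_s\ge x^i_{st}$. If some period of the window has $x^i_{st}\ge\eta$, it is a mark of all these groups. Otherwise, since the window has $x$-mass at least $2m\eta$, we can greedily cut from it $m$ intervals with masses in $[\eta,2\eta)$. Each of them meets all $d$ sets $A_G$. These sets are therefore $m$-interleaved on the window, and the rule supplies a common period. □

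## 5 Adding a Cardinality Cost

In this section, $K(S)=g(|S|)+K_1(S)$, where $K_1$ is a tree cost or a laminar cost. Holding costs are arbitrary and monotone. Let $\mathrm{LP}_0$ and $\mathrm{LP}_1$ be the setup costs of an optimal solution $(x,y)$ of (P) under the two summands. The cardinality cost can be summarized by a single ranking of the ordering times, and we round $K_1$ in a way that respects this ranking.

### 5.1 Algorithm

Put $\eta=1/24$ and $z^i_s=\max_t x^i_{st}$, with value zero if $i$ has no demand at or after $s$. Divide every period into 24 *steps*, and share its values of $y$ and $z$ equally among them. From now on $s$ denotes a step, so

$$
z^i_s\le\eta,\qquad z^i_s\le\sum_{S\ni i}y^S_s .
$$

For each item $i$, cut the horizon greedily from the left into *pieces* whose $z^i$-mass lies in $[\eta,2\eta)$. Group them, three at a time, into *blocks*. Each block, as well as the remainder after the last block, has mass less than $1/4$. A window of $i$ has mass at least $1/2$, so it contains a whole block. Items without blocks have no demand and are ignored.

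For $k\in[N]$, let $b_k=g(k)-g(k-1)$ and $a_k=g(k)-kb_k$. By concavity, $a_k\ge0$ and $g(n)\le a_k+b_kn$ for $0\le n\le N$. Let $\hat a_k$ be $a_k$ rounded up to a power of two, where negative exponents are allowed and zero is left unchanged.

For each positive value $\alpha$ among the $\hat a_k$, take the $(\eta/2)$-marks of

$$
Y^\alpha_s=\sum_{S\neq\emptyset:\ \hat a_{|S|}\ge\alpha}y^S_s .
$$

The *level* $\lambda_s$ of step $s$ is the largest $\alpha$ for which $s$ is a mark, or zero if there is none. Rank the steps by level, breaking ties by time. The *top* of an interval is its highest ranked step.

A *cell system* assigns to each item $i$ a family of intervals of steps, called cells, that covers the horizon. We require that no cell of $i$ contain steps both before and after the same piece of $i$. The cost of the system is the $K_1$-cost of ordering every item at the tops of all its cells.

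**Algorithm 2**

1. Solve (P), and form the blocks and levels.
2. Compute a cell system by Lemma 10 or Lemma 11 below.
3. For each block of each item $i$, choose a cell of $i$ that contains the top of the middle piece. Order $i$ at the top of this cell.
4. Merge the orders placed in steps of the same period.

### 5.2 Analysis

We first construct inexpensive cell systems.

**Lemma 10** *If $K_1$ is a tree cost, a cell system of cost at most $(3/\eta)\mathrm{LP}_1$ can be found in polynomial time.*

*Proof* For a node $j$, let $w^j_s$ be the sum of $y^S_s$ over the sets $S$ that pay for $j$. These values can only decrease from parent to child. Discard the nodes above no item that has a block. Every remaining node has $|w^j|\ge\eta$.

Process the tree downward. A node starts with its parent's partition of the horizon, and the root starts with the partition into single steps. Node $j$ then merges two adjacent cells as long as there are two whose union has $w^j$-mass less than $\eta$. At the end, any two adjacent cells have total mass at least $\eta$. Node $j$ therefore has at most $2|w^j|/\eta+1\le3|w^j|/\eta$ cells.

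By induction, each cell of $j$ is a single step or has $w^j$-mass less than $\eta$. Since $w^i\ge z^i$ at a leaf $i$, the partitions at the leaves form a cell system.

The top of a union of cells is the top of one of them. Hence node $j$ is paid for only at the tops of its own cells. Multiplying by the node costs and summing gives the bound. □

**Lemma 11** *If $K_1$ is a laminar cost, a cell system of cost at most $(8/\eta)\mathrm{LP}_1$ can be found in polynomial time.*

*Proof* Fix a cheapest cover for each set in the support of $y$, which is easily computed on the laminar family. Let $w^F_s$ be the sum of $y^S_s$ over the sets whose cover uses $F$, truncated at one. Then $\sum_{F\ni i}w^F_s\ge z^i_s$ and $\sum_F\kappa_F|w^F|\le\mathrm{LP}_1$.

Put $n=|\mathcal F|$ and $\delta=\eta/(4n)$, and identify step $s$ with the real interval $(s-1,s]$. Give machine $F$ one *token* inside step $s$ for each multiple of $\delta$ in $(\sum_{u<s}w^F_u,\sum_{u\le s}w^F_u]$. Place all tokens at distinct points. Machine $F$ has at most $|w^F|/\delta$ tokens. Every piece of $i$ holds at least $\eta/\delta-n=3n$ tokens of machines that contain $i$.

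For an item $i$, insert the tokens of the machines containing $i$ one at a time. Take larger machines first, and take the tokens of each machine from left to right. Maintain a binary tree of real intervals whose root is the whole horizon. When a leaf receives its $2n$th token, split it into two children with $n$ tokens each. Up to the last token of $F$, this process is the same for all $i\in F$.

The *count* of an interval is the number of inserted tokens in it, and it keeps growing after the interval is split. The count of a parent always exceeds that of each child by at least $n$.

Choose $\theta\in\{2n,\dots,3n-1\}$, and say that an interval *fires* when its count reaches $\theta$. By then it has children, and all its proper ancestors have fired. The root fires because $i$ has a piece. At the end, the unfired children of fired intervals partition the horizon. The sets of steps that they meet are the cells of $i$. Each of these intervals holds fewer than $3n$ tokens, so it cannot contain a piece of $i$. We therefore have a cell system.

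When a token of $F$ fires an interval, run machine $F$ at the top of the steps met by each of its two children. These runs cover every order of the cell system.

The intervals containing a newly inserted token are nested, and their counts differ by at least $n$. At most one of the counts lies in $\{2n,\dots,3n-1\}$. For uniform $\theta$, the token thus causes at most $1/n$ firings in expectation. The expected cost is at most

$$
\sum_F\frac{2\kappa_F|w^F|}{n\delta}\le\frac8\eta\,\mathrm{LP}_1 .
$$

There are polynomially many tokens, so we can try all $n$ values of $\theta$. □

It remains to bound the cardinality cost.

**Lemma 12** *Step 3 of Algorithm 2 orders each item in each of its blocks, at a total cardinality cost of at most $(8/\eta)\mathrm{LP}_0$.*

*Proof* The chosen cell meets the middle piece, and it cannot extend beyond either outer piece. It therefore lies within the block. Its top has at least the level of the top of the middle piece.

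Let $\beta(\lambda)=\min\{b_k:\hat a_k\le\lambda\}$. This is defined for all $\lambda\ge0$ because $a_1=0$, and it is nonincreasing. An order of $n$ items in step $s$ costs at most $\lambda_s+\beta(\lambda_s)n$. We bound the two terms separately.

The distinct powers of two up to $\hat a_k$ sum to at most $4a_k$. Hence

$$
\sum_s\lambda_s\le\frac2\eta\sum_\alpha\alpha|Y^\alpha|\le\frac8\eta\sum_{s,\,S\ne\emptyset}a_{|S|}\,y^S_s.\tag{3}
$$

Now let $J$ be the middle piece of a block of $i$, and let $\lambda$ be the level of its top. The piece contains no mark for any $\alpha>\lambda$. The sets $S$ with $\hat a_{|S|}>\lambda$ therefore have total mass less than $\eta/2$ in $J$.

It follows that the sets $S\ni i$ with $\hat a_{|S|}\le\lambda$ have mass at least $\eta/2$ in $J$. Each of them has $b_{|S|}\ge\beta(\lambda)$. The order for this block thus contributes to the second term at most

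$$
\beta(\lambda)\le\frac2\eta\sum_{s\in J}\sum_{S\ni i}b_{|S|}\,y^S_s .
$$

The blocks of an item are disjoint, so these contributions sum to at most $(2/\eta)\sum_{s,\,S\ne\emptyset}|S|\,b_{|S|}\,y^S_s$. Add (3) and use $g(k)=a_k+kb_k$. □

Every window contains a block, so Lemma 1 bounds the holding cost. By monotonicity, the $K_1$-cost is at most that of the cell system. By subadditivity, the merging in step 4 does not raise the setup cost. Since $8/\eta=192$, we obtain the following result.

**Theorem 4** *If $K$ is the sum of a cardinality cost and one tree or laminar cost, Algorithm 2 finds in polynomial time a schedule of cost at most 192 times the value of (P).*

A sum of cardinality costs is again a cardinality cost. On the other hand, any two summands of tree or laminar type can represent colors and sizes, with the remaining summands set to zero. Theorems 1, 2 and 4 now give the classification.

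**Theorem 5** *Fix a finite list of types, each of which is tree, laminar or cardinality. Consider the JRP whose setup cost is the sum of one function of each listed type.*

*(a) If at most one entry is tree or laminar, the problem has a 192-approximation algorithm, and the integrality gap of (P) is at most 192.*

*(b) Otherwise, the problem is NP-hard to approximate within any constant, and the integrality gap of (P) is $\Omega(\log^*T)$. Both statements hold even with linear holding costs.*

## 6 Conclusion

The constant guarantees for tree and laminar costs tolerate an added cardinality cost. Unless P = NP, they do not tolerate a second hierarchy on the items, even when both hierarchies are unweighted partitions and holding costs are linear.

Two quantitative questions remain. Our bounds on the two-attribute integrality gap, $\Omega(\log^*T)$ and $2^{2^{O(\log^*T)}}$, do not match. In addition, the upper bound is proved only for sums of partition costs, and we do not know whether it extends to the sum of two trees or two laminar families of arbitrary depth.
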